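# When Does the Estimator of a Temporal Point Process Graphical Model Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Wang and Lin (2021) estimate a temporal point process graphical model by minimizing a convex loss. Their link function is bounded, so the loss grows only linearly and need not have a minimizer. We ask how many nodes $p$ an event stream observed on $[0,T]$ can be regressed on. For a fixed interacting subnetwork hidden among isolated nodes, we prove a sharp phase transition at $p=\alpha^*T$. The threshold depends on the fitted link only through its range $(a,b)$. As the range widens, the threshold is asymptotic to $\frac12\log\min(b,a^{-2})$ parameters per observed event, and it doubles if the single self-history coefficient is dropped. Consequently, the maximum likelihood estimator of the log-linear model exists at every ratio $p/T$. For the box kernel, it exists with as many as $(\frac12-\varepsilon)n\log n$ parameters for $n$ events.

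keywords: temporal point processes; graphical models; existence of M-estimators; phase transition; high-dimensionality

## 1 Introduction

A common way to study a network of event streams, such as the spike trains of a neural population, is to regress each stream on the filtered history of all streams (Pillow et al., 2008). Lyu, Wang and Lin (2021) do this with a bounded nonlinear link and a convex loss, and they trace the fit along a grid of $\ell_1$ penalties. Convexity rules out spurious local minima, but it does not provide a minimum. With a bounded link the loss is asymptotically linear along every ray, and it can decrease to $-\infty$.

In this article, we determine when this happens. Counting observations does not settle the matter, because the design has a row for every instant $t\in[0,T]$. We prove that there is a sharp threshold in $p/T$ and find its asymptotic value for links with a wide range. Per observed event, this value depends neither on the shape of the kernel, within our class, nor on the interactions in the subnetwork.

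Existence thresholds are well understood for independent observations. They go back to Cover (1965), and Candès and Sur (2020) found the threshold for logistic regression with Gaussian covariates. Later work covers the Cox model (Ye, Zhang and Zhou, 2022) and single index models, including Poisson regression (Koriyama and Bellec, 2025). Lerasle and Roche (2026) give finite-sample conditions for the Poisson model. For spike trains, Zhao and Iyengar (2010) describe data configurations that cause nonconvergence. Memmesheimer et al. (2014) study the related capacity of a spiking neuron by simulation and approximate theory.

Our results differ from the known threshold theorems in three respects. First, the covariates are non-Gaussian, dependent in time, and include the history of the response. Second, the threshold diverges logarithmically with the range of the link, so the exponential link has no transition in the proportional regime. Finally, one coefficient out of $p$ changes the leading constant by a factor of two.

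The logarithm has the same origin as the one for convex hulls of high-dimensional random walks (Eldan, 2014; Kabluchko, Vysotsky and Zaporozhets, 2017) and for the monotone cone (Amelunxen et al., 2014). Other borrowed techniques are credited where they are used.

Section 2 introduces the model. Section 3 contains the main theorems. Section 4 treats unbounded links and general graphs, and Section 5 states what remains open. The theorems are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_m$ for $\ell_m$ and $L^m$ norms. Positive and negative parts are $F_+,F_-\ge0$. The positive constants $c_0$ and $C$ do not depend on $p$ or $T$ and may change between lines. "With high probability" means with probability tending to one as $T\to\infty$.

## 2 The Model and the Loss Function

Let $N_1,\dots,N_p$ be stationary point processes, observed on $[-1,T]$, with intensities
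$$\lambda_j(t)=h_j\Big(\mu_j^*+\sum_{k=1}^p\beta^*_{j,k}x_k(t)\Big),\qquad x_k(t)=\int\kappa(t-u)\,dN_k(u).$$

**Assumption 1.** The kernel $\kappa$ vanishes outside $(0,1]$. On $(0,1]$ it is nonnegative, nonincreasing and Lipschitz, with $\kappa(0+)=1$.

**Assumption 2.** Nodes $1,\dots,s$, called the *core*, form a fixed model with arbitrary coefficients and continuous links taking values in $(0,\bar h]$. The other $q=p-s$ nodes are independent Poisson processes, independent of the core, with rates $\lambda_k\in[\underline h,\bar h]$, where $\underline h>0$.

No weak coupling is assumed in the core. It can be built by thinning a Poisson process $\Pi$ of rate $s\bar h$, and it restarts from the empty history after each gap of $\Pi$ longer than one. It is therefore regenerative and ergodic.

The loss of Lyu et al. is a sum over nodes, so we study the term of node 1, with unit weights. Any node can play this role, since an isolated node can be added to the core. We call the events $t_i$ of node 1 *spikes* and put $\bar\lambda=\mathbb E\lambda_1(0)$. The number of spikes in $[0,T]$ is $n\sim\bar\lambda T$.

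Let the fitted link $h$ be continuous and strictly increasing with range $(a,b)$, where $0\le a<b\le\infty$, and let $H'=h$. The loss is
$$L_T(\mu,\beta)=\frac1T\int_0^T\big\{H(\eta(t))\,dt-\eta(t)\,dN_1(t)\big\},\qquad \eta(t)=\mu+\beta\cdot x(t).$$
The intercept appears in both terms, as in the discretized loss of Lyu et al. The penalized loss is $L_T+\lambda_T\|(\mu,\beta)\|_1$. We call $(a,b)$ *admissible* if $a<\lambda_1(t)<b$ almost surely. This holds when $h=h_1$, but we do not require the link to be correct.

## 3 Existence of the Estimator

### 3.1 A Dual Criterion

Let $\mathcal V$ be the set of signed measures $\nu=g\,dt-dN_1$ on $[0,T]$ whose *density* $g$ is bounded and satisfies $a\le g\le b$. Put $\mathcal R(\eta)=\sup_{\nu\in\mathcal V}\int\eta\,d\nu$.

**Proposition 1.**

(i) If $\mathcal R(\eta)>0$ for all $(\mu,\beta)\ne0$, then $L_T$ has a unique minimizer.

(ii) If $b<\infty$ and $\min_{\nu\in\mathcal V}\|\int(1,x)\,d\nu\|_\infty>T\lambda_T$, then the penalized loss is unbounded below.

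*Proof.* The function $H$ has asymptotic slopes $a$ and $b$, so $\mathcal R$ is the recession function of $TL_T$. In case (i), $L_T$ is therefore coercive. It is also strictly convex, because $\eta=0$ almost everywhere would give $\mathcal R(-\eta)=-\mathcal R(\eta)$. In case (ii), the minimax theorem gives a direction with $\|(\mu,\beta)\|_1\le1$ and $\mathcal R(\eta)<-T\lambda_T$. □

### 3.2 Examples

The triangular, truncated exponential and box kernels used by Lyu et al. all satisfy Assumption 1 after a change of time unit. Their two simulation links have ranges $(0,8)$ and $(1,5)$. For $h=\exp$ the range is $(0,\infty)$, and $TL_T$ is the negative log-likelihood of the log-linear model.

### 3.3 Theoretical Guarantees

Let $z=(1,x_1,\dots,x_s)$ and $\mathcal V_0=\{\nu\in\mathcal V:\int z\,d\nu=0\}$. Let $W$ be a two-sided Brownian motion independent of the data, and put
$$\xi(t)=\int\kappa(t-u)\,dW(u),\qquad K\nu(u)=\int\kappa(t-u)\,\nu(dt).$$
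Then $\int\xi\,d\nu=\int K\nu\,dW$. Define
$$D_T=\sup_{c\ge0,\ \nu\in\mathcal V_0}\Big\{2c\int\xi\,d\nu-c^2\|K\nu\|_2^2\Big\},$$
with $D_T=0$ if $\mathcal V_0$ is empty. Its conditional mean given the core is the statistical dimension of the cone generated by $K\mathcal V_0$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $(a,b)$ be admissible with $b<\infty$. Then $D_T/T$ converges in probability to a constant $\alpha^*=\alpha^*(a,b)\in(0,\infty)$. Suppose that $p/T\to\alpha\in(0,\infty)$.

(i) If $\alpha<\alpha^*$, then with high probability $L_T$ has a unique minimizer.

(ii) If $\alpha>\alpha^*$, there is $c_0>0$ such that, with high probability, the penalized loss is unbounded below for every $0\le\lambda_T\le c_0T^{-1/2}$.

The penalty prescribed by Lyu et al. has order $\sqrt{\log(p\vee T)/T}$. Above the threshold, a penalty within this logarithmic factor is thus needed merely for the estimator to be defined.

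Our main result evaluates the threshold for links with a wide range.

**Theorem 2.** Fix the kernel and the core, and put $R=\min(b,a^{-2})$. As $R\to\infty$ along admissible pairs with $b<\infty$,
$$\alpha^*(a,b)=(1+o(1))\,\frac{\bar\lambda}{2}\log R .$$
If the covariate $x_1$ is removed from $\eta$ and $z$, then Theorem 1 still holds, and $\alpha^*(a,b)=(1+o(1))\,\bar\lambda\log R$.

Here is an informal explanation. The loss escapes to $-\infty$ when $\eta$ can be made nearly maximal at every spike. Since $\kappa$ jumps at zero, $\eta$ fluctuates like Brownian motion near a spike. Holding it below its value at the spike costs a fixed number of parameters on each dyadic time scale between $1/R$ and $1$. A negative coefficient on $x_1$ lowers $\eta$ just after all spikes at once, which leaves only one side of each spike to be paid for.

## 4 Extensions

### 4.1 Unbounded Links

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $h$ have range $(0,\infty)$. With high probability, $L_T$ has a unique minimizer in each of the following cases:

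(i) $p\le\alpha T$, for any fixed $\alpha<\infty$;

(ii) $\kappa=1_{(0,1]}$ and $p\le(1-\varepsilon)\frac{\bar\lambda}{2}T\log T$, for any fixed $\varepsilon\in(0,1)$.

### 4.2 General Graphs

The failure of bounded links does not depend on having isolated nodes.

**Theorem 4.** Let Assumption 1 hold and let $b<\infty$. Suppose that all $h_j$ take values in $[\underline h,\bar h]$, and that each row and column of $(\beta^*_{j,k})$ has at most $d$ nonzero entries, of arbitrary size. As $T\to\infty$, with probability at least $1-C\sqrt{T/p}-o(1)$, the penalized loss is unbounded below for every $0\le\lambda_T\le c_0T^{-1/2}$.

## 5 Conclusion and Future Work

The convex estimator of a temporal point process graphical model has a sharp existence threshold, and the range of the link controls it through a logarithm.

Two questions are left open. The sharp results use Assumption 2; for general sparse graphs we have proved only nonexistence, and only up to a constant. Also, Theorem 3(ii) is one-sided, and we have not shown that the estimator ceases to exist at $\frac12n\log n$ parameters.

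## A Appendix

Theorem 1 rests on three lemmas. The first describes $\mathcal V$, the second replaces the isolated nodes by Gaussian processes, and the third turns an approximate dual solution into exact existence. All three are stated under the assumptions of Theorem 1, so $q\asymp T$.

Let $y(t)\in\mathbb R^q$ have coordinates $(x_k-\mathbb Ex_k)/\sqrt{\lambda_k}$, $k>s$. Each has the covariance of $\xi$. Let $\tilde y$ consist of $q$ independent copies of $\xi$, and put $A\nu=\int y\,d\nu$ and $\tilde A\nu=\int\tilde y\,d\nu$. After a linear change of parameters, $\eta=\vartheta\cdot z+\theta\cdot y$. The set $\mathcal V$ is compact in the weak-\* topology of the densities, and $K$, $A$ and $\tilde A$ are continuous on it.

**Lemma 1.** There are $c_1,c_2,c_3>0$, with $c_3$ independent of $(a,b)$, such that the following hold with high probability.

(a) The set $\{\int z\,d\nu:\nu\in\mathcal V\}$ contains the centered ball of radius $c_1T$. Moreover, $\mathcal V_0$ contains a measure $\nu^\circ$, determined by the core, with density in $[a+c_2,b-c_2]$.

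(b) Every $\nu\in\mathcal V$ satisfies $\|K\nu\|_m^m\le CT$ for $m=2,3,4$, as well as $|\int\xi\,d\nu|+|\int z\,d\nu|\le CT$ and
$$\|K\nu\|_2^2\ge c_3T\max\{(1+b)^{-1},a^2\}.$$

By (a), if $\nu\in\mathcal V$ and $|\int z\,d\nu|\le\tau c_1T$, then
$$(\nu+\tau\nu')/(1+\tau)\in\mathcal V_0\quad\text{for some }\nu'\in\mathcal V.\tag{1}$$

**Lemma 2.** For every nonempty $\mathcal U\subset\mathcal V$ determined by the core, $\inf_{\mathcal U}|A\nu|-\inf_{\mathcal U}|\tilde A\nu|=o_P(T)$.

**Lemma 3.** We have $T\big/\inf_{|(\vartheta,\theta)|=1}\int_0^T|\eta|\,dt=O_P(1)$.

We will use symmetrization and contraction (Ledoux and Talagrand, 1991) in the following form. For independent processes $Y_m$ on a common index set and independent random signs $\epsilon_m$,
$$\mathbb E\sup\Big|\sum_m(|Y_m|-\mathbb E|Y_m|)\Big|\le4\,\mathbb E\sup\Big|\sum_m\epsilon_mY_m\Big|.\tag{2}$$
Two further estimates, Lemmas 4 and 5, are in Section A.6.

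### A.1 Proof of Theorem 1

*Step 1: the limit.* For an interval $I$, let
$$\Phi_I(c,\vartheta)=\sup_\nu\Big\{\int(2c\xi+\vartheta\cdot z)\,d\nu-c^2\|K\nu\|_2^2\Big\},$$
where $\nu=g\,dt-dN_1$ on $I$ and $a\le g\le b$. The minimax theorem gives $D_T=\sup_c\inf_\vartheta\Phi_{[0,T]}(c,\vartheta)$.

By Lemma 1(b), we may restrict $c$ to a fixed bounded interval. On that interval Lemma 1 gives $\Phi_{[0,T]}(c,\vartheta)\ge c_1T|\vartheta|-CT$ and $\Phi_{[0,T]}(c,0)\le CT$, so we may also restrict $\vartheta$ to a fixed ball. On the resulting compact set, $\Phi_{[0,T]}/T$ is $C$-Lipschitz.

Cut $[0,T]$ into intervals of length $L\ge2$. Only the quadratic term fails to be additive, and a cut at $t$ changes it by at most $Cc^2(b+N_1([t-1,t+1]))^2$. The ergodic theorem gives
$$\big|\Phi_{[0,T]}/T-\mathbb E\Phi_{[0,L]}/L\big|\le C/L+o_P(1).$$
Hence $\Phi_{[0,T]}/T$ converges to a deterministic function, uniformly on the compact set. So $D_T/T\to\alpha^*<\infty$.

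For positivity, take $\nu=\nu^\circ+c_2\operatorname{sign}(\xi)\,dt$. Since $\xi$ is independent of the core, $\int\xi\,d\nu\ge c_0T$ with high probability, and $\int z\,d\nu=o_P(T)$. Now (1) and Lemma 1(b) give $D_T\ge c_0T$. Optimizing over $c$ also shows that
$$\sqrt{D_T}=\max_{\nu\in\mathcal V_0}\int\xi\,d\nu\Big/\|K\nu\|_2.\tag{3}$$

*Step 2: Gaussian comparison.* We use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $S\subset\mathbb R^m$ be compact and convex. Let $\mathbf G\in\mathbb R^{q\times m}$, $Z\in\mathbb R^q$ and $Z'\in\mathbb R^m$ have independent standard normal entries, and put $\phi=\min_{f\in S}(|Z||f|-Z'\cdot f)_+$. Then, for all $t$,
$$\mathbb P\big(\min_S|\mathbf Gf|<t\big)\le2\,\mathbb P(\phi\le t),\qquad \mathbb P\big(\min_S|\mathbf Gf|>t\big)\le2\,\mathbb P(\phi\ge t).$$
Condition on the core and let $\mathcal U\subset\mathcal V$ be compact and convex. Approximating $K\mathcal U$ by convex hulls of finite subsets, we obtain the same comparison between $\min_{\mathcal U}|\tilde A\nu|$ and
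$$\phi(\mathcal U)=\min_{\nu\in\mathcal U}\Big(|Z|\,\|K\nu\|_2-\int\xi\,d\nu\Big)_+.$$
Here $|Z|^2/T\to\alpha$ in probability.

*Step 3: $\alpha>\alpha^*$.* By (3) and Lemma 1(b), $\phi(\mathcal V_0)\ge c_0T$ with high probability. Step 2 and Lemma 2 then give $\min_{\mathcal V_0}|A\nu|\ge c_0T$.

Suppose that some $\nu\in\mathcal V$ has $\|\int(1,x)\,d\nu\|_\infty\le\delta\sqrt T$. Then $|A\nu|\le C\delta T$, and (1) applies with $\tau=O(T^{-1/2})$. Lemma 4 and the identity $\mathbb E[|AN_1|^2\mid\text{core}]=q\|KN_1\|_2^2$, with $N_1$ restricted to $[0,T]$, give $\sup_{\mathcal V}|A\nu'|=O_P(T)$. We thus obtain an element of $\mathcal V_0$ whose image under $A$ has norm at most $C\delta T+o_P(T)$. This is impossible for small $\delta$, and Proposition 1(ii) proves part (ii).

*Step 4: $\alpha<\alpha^*$.* Let $\mathcal U=(1-\tau)\mathcal V_0+\tau\nu^\circ$. By Lemma 1(b), replacing $\mathcal V_0$ by $\mathcal U$ lowers the maximum in (3) by at most $C\tau\sqrt T$. For a small fixed $\tau>0$, we therefore have $\phi(\mathcal U)=0$ with high probability. Step 2 and Lemma 2 give $\nu\in\mathcal U$ with $|A\nu|=o_P(T)$.

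For every $\eta$, the measure $\nu+\tau c_2\operatorname{sign}(\eta)\,dt$ belongs to $\mathcal V$. Since $\int z\,d\nu=0$,
$$\mathcal R(\eta)\ge\tau c_2\int_0^T|\eta|\,dt-|\theta|\,|A\nu|.$$
By Lemma 3, with high probability this is positive for all $(\vartheta,\theta)\neq0$. Proposition 1(i) completes the proof. □

### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The upper bounds follow from $|\nu|\le b\,dt+dN_1$ and the ergodic theorem.

Call a spike in $[3,T-3]$ *isolated* if no other spike lies within distance 3. The function $K(g\,dt)$ is $2b$-Lipschitz, while $KN_1(u)=\kappa(t_i-u)$ near an isolated spike $t_i$. Hence
$$|K\nu(t_i+v)-K\nu(t_i-v)|\ge\tfrac12\qquad\text{for }0<v<c_0/(1+b).\tag{4}$$
Also $K\nu(u)\ge a\|\kappa\|_1$ whenever $[u,u+1]\subset[0,T]$ contains no spike. Both situations have positive frequency, which proves (b).

For (a), let $\varpi=\min(\lambda_1-a,b-\lambda_1)>0$. For a unit vector $\vartheta$, take $g=\lambda_1+\varpi\operatorname{sign}(\vartheta\cdot z)$. The martingale $\int z\,(\lambda_1dt-dN_1)$ is $O_P(\sqrt T)$, so $T^{-1}\int\vartheta\cdot z\,d\nu$ converges to $\mathbb E[\varpi|\vartheta\cdot z|]$, uniformly in $\vartheta$.

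This limit is positive. Indeed, with positive probability the window $[-1,0)$ has no core event, and with positive probability it has exactly one, of any prescribed node and close to $0$. The support function of the compact convex set in (a) is thus at least $c_1T$. To get $\nu^\circ$, give the constant density $(a+b)/2$ a small fixed weight, and mix it with an element of $\mathcal V$ that cancels its $z$-integral. □

*Proof of Lemma 2.* We use a replacement argument of the kind in Oymak and Tropp (2018), Montanari and Saeed (2022) and Nakajima and Sun (2023). Condition on a core satisfying the bounds on $K\nu$ in Lemma 1(b).

Partition $[0,T]$ into $O(T/\ell)$ cells of length at most $\ell\le1$, and let a bar denote averaging over cells. There is $\mathcal S\subset\mathcal U$, with $\log|\mathcal S|\le C_\ell T$, such that each density $g$ in $\mathcal U$ has some $g'$ in $\mathcal S$ with $\|\bar g-\bar g'\|_\infty\le\sqrt\ell$. We have
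$$\int y\,(g-g')\,dt=\int(y-\bar y)(g-g')\,dt+\int y\,(\bar g-\bar g')\,dt .$$
By Lemma 4, passing from $\mathcal U$ to $\mathcal S$ changes either infimum by at most $C\sqrt\ell\,T$ in expectation. It suffices to treat $\mathcal S$ for fixed $\ell$.

Put $X_k(\nu)=T^{-1/2}\int y_k\,d\nu$ and, for fixed $\gamma>0$,
$$\Lambda=-\frac1{\gamma q}\log\sum_{\nu\in\mathcal S}\exp\Big(-\gamma\sum_kX_k(\nu)^2\Big).$$
This is within $C_\ell/\gamma$ of $\min_{\mathcal S}|A\nu|^2/(qT)$. Let $\langle\cdot\rangle_k$ be the Gibbs average with coordinate $k$ omitted. Restoring that coordinate adds $-(\gamma q)^{-1}\log V_k$ to $\Lambda$, where $V_k=\langle e^{-\gamma X_k^2}\rangle_k\in(0,1]$.

The fourth moments of $X_k(\nu)$ are bounded, so Jensen's inequality gives $\mathbb E\log^2V_k\le C\gamma^2$. The Efron–Stein inequality then gives $\operatorname{Var}\Lambda\le C/q$. These bounds remain valid when any of the $y_k$ are replaced by $\tilde y_k$.

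Make these replacements one at a time. For $f=K\nu/\sqrt T$, the Poisson characteristic functional gives
$$\big|\log\mathbb Ee^{iX_k(\nu)}+\|f\|_2^2/2\big|\le C\|f\|_3^3=O(T^{-1/2}),$$
and the same holds for fixed linear combinations of such $f$. The $m$-th moment of $V_k$ is an average of terms $\mathbb E\exp(-\gamma\sum_{l\le m}X_k(\nu_l)^2)$. By Fourier inversion, replacing $y_k$ changes it by $o(1)$, uniformly in $k$ and in the Gibbs measure.

Approximate $\min(-\log v,L)$ by polynomials on $[0,1]$, and bound the truncation error by $C\gamma^2/L$. It follows that $\mathbb E\log V_k$ changes by $o(1)$, uniformly in $k$. So $\mathbb E\Lambda$ changes by $o(1)$ in total. Letting $\gamma\to\infty$ and then $\ell\to0$ proves the lemma. □

*Proof of Lemma 3.* Condition on the core. Following Rudelson and Vershynin (2008), we split the unit sphere in two. Fix a small $\tau>0$.

First suppose that $\|\theta\|_1\le\tau\sqrt q$. Bounded fourth moments give $\mathbb E|\theta\cdot y|\ge c_0|\theta|$. For centered $Y$ we have $\mathbb E|u+Y|\ge(|u|+\mathbb E|Y|)/3$. As in Lemma 1, $\int|\vartheta\cdot z|\,dt\ge c_0T|\vartheta|$. Together these give $\mathbb E\int|\eta|\,dt\ge c_0T$.

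For fixed $t\in[0,3)$, the vectors $y(t+3m)$ are independent, and $\mathbb E\|\sum_m\epsilon_my(t+3m)\|_4\le Cq^{1/4}\sqrt T$. Moreover, $\|\theta\|_{4/3}\le\tau^{1/2}q^{1/4}$. Apply (2) and integrate over $t$. The largest deviation of $\int|\eta|\,dt$ from its mean has expectation at most $C\sqrt T+C\sqrt\tau\,T$. On this part of the sphere, the infimum is thus at least $c_0T$, except with probability $C\sqrt\tau+o(1)$.

Now suppose that $\|\theta\|_1>\tau\sqrt q$. Let $J=\{k:|\theta_k|\le2/(\tau\sqrt q)\}$. Then $\|\theta_{J^c}\|_1\le\tau\sqrt q/2$, so $|\theta_J|\ge\tau/2$. Condition also on the nodes outside $J$.

Divide $[3m,3m+1]$ into $r$ equal intervals. The integrals of $\theta_J\cdot y$ over them satisfy Lyapunov's central limit theorem, uniformly in $\theta$. Their covariance is $|\theta_J|^2$ times a fixed matrix, which is nonsingular because the Fourier transform of $\kappa$ is nonzero almost everywhere. Hence, for fixed $\varepsilon$ and large $T$,
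$$\mathbb P\Big(\int_{3m}^{3m+1}|\eta|\,dt\le2\varepsilon\Big)\le(C_{r,\tau}\varepsilon)^r.$$
There are $m_T=\lfloor T/3\rfloor$ independent blocks. If $\int|\eta|\,dt\le\varepsilon m_T$, the displayed event occurs in at least half of them. This has probability at most $2^{m_T}(C_{r,\tau}\varepsilon)^{rm_T/2}$.

Choose $r$ with $rm_T/2\ge3(p+1)$ for large $T$. For small $\varepsilon$, a union bound then covers an $\varepsilon^2$-net of this part of the sphere, which has at most $(3/\varepsilon^2)^{p+1}$ points. By Lemma 4, the error in passing to the net exceeds $\varepsilon m_T/2$ with probability $O(\varepsilon)$. Since $\tau$ and $\varepsilon$ can be arbitrarily small, the lemma follows. □

### A.3 Proof of Theorem 2

In this section, constants do not depend on $(a,b)$, and $T\to\infty$ before $R\to\infty$.

Write $\kappa(t)=\pi([t,1])$ on $(0,1]$. Here $\pi=\kappa(1)\delta_1+\pi_0$ is a probability measure, and $\pi_0$ has a bounded density. Put $\sigma^2=1+\kappa(1)^2$. For right-continuous $F$ of bounded variation,
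$$K(dF)(u)=\mathsf DF(u):=-F(u)+\kappa(1)F(u+1)+\int F(u+v)\,\pi_0(dv).\tag{5}$$

A *left cusp* at $t$, of height $V$ and length $r$, is a function $G=\int_0^V1_{[t-v_\zeta,t)}\,d\zeta$, where $v_\zeta\in[0,r]$ is nonincreasing in $\zeta$. A *right cusp* is a function $G=-\int_0^V1_{[t,t+v_\zeta)}\,d\zeta$. In both cases $\|G\|_2^2=\int_0^V2\zeta v_\zeta\,d\zeta$. With the upper sign for left cusps, put
$$M(\zeta)=\max_{0\le v\le r}\{\xi(t\mp v)-\xi(t)-\zeta v\}.$$
For $\rho>0$,
$$2\int\xi\,dG-\rho\|G\|_2^2=2\int_0^V\{\xi(t\mp v_\zeta)-\xi(t)-\rho\zeta v_\zeta\}\,d\zeta\le2\int_0^VM(\rho\zeta)\,d\zeta.\tag{6}$$
Equality holds when each $v_\zeta$ is the smallest maximizer. This is the level-set description of a concave majorant (Groeneboom, 1983). Lemma 5 shows that $\mathbb EM(\zeta)$ is about $\sigma^2/(2\zeta)$, which produces the logarithm.

#### Upper bound

*Step 1: independent blocks.* In every gap of $\Pi$ longer than 6, cut the time axis at distance 3 from the start of the gap. The resulting blocks $I=[u,u')$, with their core events, are independent and identically distributed. The length $|I|$ and the number of spikes $n_I$ have all moments, and $\mathbb En_I/\mathbb E|I|=\bar\lambda$.

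Let $\delta_I$ be the minimum of 1 and all distances from $|t_i-t_l|$ to $\{0,1\}$, over distinct spikes in $I$. Pairs of points of $\Pi$ for which this distance is at most $\delta$ occur at rate $O(\delta)$. Hence $\mathbb P(\delta_I\le\delta)\le C\delta$.

Let $\xi_I(t)=\int_I\kappa(t-v)\,dW(v)$. This process is continuous and vanishes outside $(u,u'+1)$. Let $\omega_I$ equal 1 on $[u+1,u'-1]$, equal $\frac12$ on the rest of $J=[u-1,u'+1]$, and vanish elsewhere. Put $Q(F)=\int\omega_I(\mathsf DF)^2$.

Fix $\varepsilon\in(0,\frac12)$. For $c\ge2$, define
$$\Psi_I(c)=\sup_F\Big\{2\int\xi_I\,dF-Q(F)-c^{-\varepsilon}\sum_{t_i\in I}\mathsf DF(t_i)\Big\},$$
where $F$ ranges over bounded right-continuous functions on $[u-1,u'+2]$ with $dF+c\,dN_1\ge0$.

We have $\sum_I\xi_I=\xi$ and $\sum_I\omega_I=1$ almost everywhere. For $\nu\in\mathcal V_0$, we also have $\sum_iK\nu(t_i)=\int x_1\,d\nu=0$. The optimal multiplier in $D_T$ is $\sqrt{D_T}/\|K\nu\|_2$. By Lemma 1(b), with high probability it is at most
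$$c=C\sqrt{R(1+\alpha^*)}.$$
Taking $dF$ to be the optimal multiple of $\nu$ bounds $D_T$ by the sum of $\Psi_I(c)$ over the blocks that meet $[-2,T+1]$. The renewal-reward theorem gives $\alpha^*\le\mathbb E\Psi_I(c)/\mathbb E|I|$. We will show that
$$\limsup_{c\to\infty}\mathbb E\Psi_I(c)/\log c\le(1+C\varepsilon)\,\mathbb En_I.\tag{7}$$
Substituting the value of $c$ and letting $\varepsilon\to0$ then gives $\alpha^*\le(\bar\lambda/2+o(1))\log R$.

*Step 2: inverting the kernel.* Normalize $F(u')=0$ and put $\|F\|_*=\|F\|_{L^2(J)}+F(u'+1)$. We claim that
$$\|F\|_*\le C|I|\sqrt{Q(F)}.\tag{8}$$
On $[u'-1,u'+2]$ we have $dF\ge0$, so $\|\kappa\|_1F(u'+1)\le\int_{u'-1}^{u'+1}\mathsf DF\le C\sqrt Q$. This bounds $F$ on $[u',u'+1]$.

On $[u-1,u']$, equation (5) reads $F=PF+e$ with $\|e\|_2\le C\sqrt Q$. Here $P$ is the operator $F\mapsto\int F(\cdot+v)\,\pi(dv)$ restricted to $L^2([u-1,u'])$. The operator norm of $P^m$ is at most $\pi^{*m}([0,|I|+1])$. The sum of these numbers is a renewal function, hence at most $C|I|$. This proves (8).

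The function $F$ is nondecreasing between spikes, and it drops by at most $c$ at each spike. Monotonicity on $[u-1,u+1]$ gives $|F(u)|\le\|F\|_*$. Therefore
$$|F|\le cn_I+\|F\|_*\quad\text{on }[u,u'+1].\tag{9}$$
Monotonicity on $[t_i,t_i+\delta_I)$ and on $(t_i+1-\delta_I,t_i+1]$, together with (5), gives
$$-\mathsf DF(t_i)\le-F_-(t_i)+C\delta_I^{-1/2}\|F\|_*.\tag{10}$$

*Step 3: an integrable bound.* Only the restriction of $F$ to $[u,u'+1)$ matters for $\int\xi_I\,dF$. Clip it at $\pm cn_I$. On each of the $n_I+1$ intervals between spikes, the clipped function is a left cusp plus a right cusp, with disjoint supports. By (9), the remainder has total variation at most $C(n_I+1)\|F\|_*$.

Split $Q$ into three equal parts, and bound each from below by (8). The first part controls the cusps, by (6) for $\xi_I$ and Lemma 5(a). The second absorbs the remainder, whose contribution is at most $C(n_I+1)\|\xi_I\|_\infty\|F\|_*$.

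The third part absorbs the last term of $\Psi_I$. By (9) and (10), the cost is a polynomial in $(|I|,n_I)$ times
$$\min(c^{-2\varepsilon}/\delta_I,\ c)\le(c^{-2\varepsilon}/\delta_I)^{1-\varepsilon}c^{\varepsilon}\le\delta_I^{-(1-\varepsilon)}.$$
Since $\mathbb E\|\xi_I\|_\infty^2\le C|I|$ given the block, we conclude that
$$\mathbb E[\Psi_I(c)\mid\text{block}]\le C(|I|+n_I)^C\,\delta_I^{-(1-\varepsilon)}\log c.$$
The coefficient of $\log c$ is integrable by Hölder's inequality. By the reverse Fatou lemma, it suffices to prove (7) for a fixed block with $\delta_I>0$.

*Step 4: the sharp bound.* Let $r<\delta_I/4$ and $U=\bigcup_i[t_i-r,t_i+r)$. The sets $U\pm1$ are at distance at least $\delta_I/2$ from the spikes, so $|F|\le C_I\|F\|_*$ on them. By (5), $\mathsf DF$ equals $-F$ on $U$ and $\kappa(1)F(\cdot+1)$ on $U-1$, up to errors bounded by $C_I\|F\|_*$. These two sets are disjoint, and $\omega_I=1$ on both. Using (8), we get
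$$\sigma\|F1_U\|_2\le(1+C_I\sqrt r)\sqrt Q.$$
Hence, for a small enough $r\le\varepsilon$ and some $\gamma_I>0$,
$$Q(F)\ge\rho\|F1_U\|_2^2+\gamma_I\|F\|_*^2,\qquad\rho=(1-\varepsilon)\sigma^2.$$

Extract from $F$ the left cusps $F_+\wedge cn_I$ on $[t_i-r,t_i)$ and the right cusps $-(F_-\wedge cn_I)$ on $[t_i,t_i+r)$. The remainder is piecewise monotone. By monotonicity and (9), it is bounded by $C_{I,r}\|F\|_*$. Its contribution and the error term in (10) are therefore absorbed by $\gamma_I\|F\|_*^2$.

The right cusp at $t_i$ has height at most $F_-(t_i)$. Thus (6) and (10) give
$$\Psi_I(c)\le\sum_i2\int_0^{cn_I}M_i^{\rm left}(\rho\zeta)\,d\zeta+\sum_i\int_0^\infty\big(2M_i^{\rm right}(\rho\zeta)-c^{-\varepsilon}\big)_+d\zeta+C_{I,r}\big(1+\|\xi_I\|_\infty^2\big).$$
By Lemma 5(a,b), each term of the first sum has expectation at most $(1+C\varepsilon)\log c+O(1)$. In the second sum, bound the integrand by $2M$ for $\zeta\le c^\varepsilon$ and by $c^\varepsilon M^2$ for $\zeta>c^\varepsilon$. By Lemma 5(a), each term has expectation at most $C\varepsilon\log c+O(1)$. This proves (7).

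#### Lower bound

*Step 1: a trial measure.* Fix $\varepsilon,r\in(0,\frac18)$. Put $\rho=(1+\varepsilon)\sigma^2$, $c=\sqrt R$ and $\ell=1/R$, with $R$ so large that $\ell<r/2$.

Call a spike $t_i\in[1,T-1]$ *free* if no other spike lies within $\ell$ of it. Call it *good* if no other spike lies within $3r$ of $t_i-1$, $t_i$ or $t_i+1$. The rate $\bar\lambda_r$ of good spikes tends to $\bar\lambda$ as $r\to0$.

At each good spike, let $G_i$ be the left cusp of height $c/\log c$ and length $r$ that attains equality in (6), and denote its widths by $v_{i,\zeta}$. Set $v_{i,\zeta}=0$ for larger $\zeta$ and for all other spikes. Define
$$g=\frac1{c\ell}\sum_{i\text{ free}}\int_0^c1_{[t_i-v_{i,\zeta}-\ell,\ t_i-v_{i,\zeta})}\,d\zeta,\qquad\nu=g\,dt-dN_1.$$
Different spikes contribute on disjoint sets, so $0\le g\le R\le b$. We can write
$$c\nu=dG+dS-c\,dN'.$$
Here $G=\sum G_i$, the process $N'$ counts the spikes that are not free, and $S=\sum S_i$ accounts for the spreading over length $\ell$. The $S_i$ have disjoint supports, with $0\le S_i\le c$ and $\|S_i\|_1=c\ell/2$.

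*Step 2: error terms.* Let $\mathsf D_0G=-G+\kappa(1)G(\cdot+1)$. By the definition of good spikes, $\|\mathsf D_0G\|_2=\sigma\|G\|_2$. We claim that, for large $T$,
$$\mathbb E\|cK\nu-\mathsf D_0G\|_2^2+\mathbb E\Big|c\int\xi\,d\nu-\int\xi\,dG\Big|+\mathbb E\Big|c\int z\,d\nu\Big|\le CT.\tag{11}$$

In a unit interval, the number of points of $\Pi$ with a neighbor within $\ell$ has second moment $O(\ell)$. Since $c^2\ell=1$, the Cauchy–Schwarz inequality bounds the contribution of $N'$ to all three terms.

For the first term, $\|\mathsf DS\|_2^2\le4\|S\|_2^2\le2n$. The $\pi_0$-part of $\mathsf DG_i$ is supported on an interval of length 2 and is bounded by $C\|G_i\|_1$. The derivative of $M_i(\rho\zeta)$ in $\zeta$ is $-\rho v_{i,\zeta}$ for almost every $\zeta\le c/\log c$, so $\|G_i\|_1\le M_i(0)/\rho$. Lemma 5(a) now bounds the first term.

For the second term, consider $\int\xi\,dS$. By the Brownian modulus of continuity, the levels $\zeta\le c/\log c$ contribute at most $C(c/\log c)\sqrt{\ell\log(1/\ell)}\le C$ per spike in expectation. Given the core, the remaining levels contribute a centered Gaussian variable of variance at most $2n$.

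For the third term, $z$ is left-continuous. Domination by $\Pi$ and the Mecke formula give
$$\mathbb E\sum_i\sup_{0\le v'\le v}|z(t_i-v')-z(t_i)|\le CvT\qquad(v\le1).$$
Given the core, the smallest maximizer $v_\zeta$ in (6) has the same law at every spike. So the free spikes contribute at most $CT\int_0^c(\mathbb Ev_\zeta+\ell)\,d\zeta\le CT$. This proves (11).

*Step 3: restoring the constraints.* Apply Lemma 1 to the fixed admissible pair $(0,\bar h+1)$, and let $\nu^\circ$ refer to that pair. Take $\tau=C'/c$ with $C'$ a large constant. By (11) and Markov's inequality, with probability at least $\frac12$ the three quantities in (11) are at most $CT$, and there is $\nu'$ with density in $[0,\bar h+1]$ such that $\int z\,d(\nu+\tau\nu')=0$.

For large $R$, the measure $(\nu+\tau\nu'+\tau\nu^\circ)/(1+2\tau)$ has density between $1/c\ge a$ and $b$. It therefore lies in $\mathcal V_0$. Insert it in the definition of $D_T$ with multiplier $c(1+2\tau)$. The inequality $(u+v)^2\le(1+\varepsilon)u^2+C_\varepsilon v^2$ gives
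$$D_T\ge2\int\xi\,dG-\rho\|G\|_2^2-C_\varepsilon T=\sum_{i\text{ good}}2\int_0^{c/\log c}M_i(\rho\zeta)\,d\zeta-C_\varepsilon T.$$
Since $D_T/T$ converges to a constant, the ergodic theorem and Lemma 5(c) yield
$$\alpha^*\ge\frac{\bar\lambda_r}{1+\varepsilon}(1-o(1))\log c.$$
Now use $\log c=\frac12\log R$ and let $r,\varepsilon\to0$.

#### Removing the self-history covariate

The proof of Theorem 1 does not use that $x_1$ is a coordinate of $z$. In the upper bound above, omit the last term of $\Psi_I$. Right cusps are then bounded in the same way as left cusps, which doubles (7).

In the lower bound, $z$ no longer jumps at the spikes, so the estimate of $|z(t_i-v)-z(t_i)|$ also holds to their right. At each good spike, use the levels $c/\log c<\zeta\le2c/\log c$ to build the optimal right cusp. Then (11) is unchanged and the main term doubles. □

### A.4 Proof of Theorem 3

The hypothesis of Proposition 1(i) is preserved when $b$ increases and when covariates are removed. For part (i), Theorem 2 provides a finite $b$ with $\alpha^*(0,b)>\alpha$. Step 4 of Section A.1 verifies the hypothesis for that $b$.

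For part (ii), we may assume that $p=\lfloor(1-\varepsilon)\frac{\bar\lambda}2T\log T\rfloor$.

*Step 1: random walks.* Suppose that $\mathcal R(\eta)\le0$. Since $b=\infty$ and $\eta$ is left-continuous, $\eta\le0$ on $(0,T]$. Then $\mathcal R(\eta)=-\sum_i\eta(t_i)$, so $\eta(t_i)=0$ for all $i$.

Let $r=1/\log T$. Keep the spikes in $[1,T]$ that have no other core event within $3r$ of $t_i-1$, $t_i$ or $t_i+1$. There are $(1-o_P(1))\bar\lambda T$ of them. For such a spike, $z$ is constant on $[t_i-r,t_i]$. For $k>s$ and $v\le r$,
$$x_k(t_i-v)-x_k(t_i)=N_k([t_i-1-v,t_i-1))-N_k([t_i-v,t_i)).$$
Given the core, these are independent random walks in $\mathbb Z^q$ with independent symmetric steps $\pm e_k$. With high probability, their numbers of steps $m_i$ all have order $T$. We condition on the core and on these numbers.

The vector $(\beta_k)_{k>s}$ has a nonpositive inner product with every partial sum of every walk. If the partial sums generate $\mathbb R^q$ as a cone, this vector vanishes. Lemma 1(a) then forces the other coefficients to vanish too. So it suffices to show that the cone is $\mathbb R^q$.

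*Step 2: reduction to a rank problem.* We use the Weyl chamber formulation of Kabluchko et al. (2017). Their exact formulas require general position, which fails here, and we replace them by an identity that does not.

Let $\Xi$ be the matrix whose columns are the steps. The cone in question is $\Xi\mathcal C$, where $\mathcal C=\prod_i\{f_1\ge\dots\ge f_{m_i}\ge0\}$. Let $\Gamma$ be the product of the signed permutation groups of the walks. Each orbit of $\Gamma$ meets $\mathcal C$ exactly once, so
$$\sum_{\gamma\in\Gamma}1_{\gamma\mathcal C}=\sum_{\gamma\in\Gamma}1_{\operatorname{Fix}(\gamma)}.$$
Indeed, at each point both sides equal the order of its stabilizer.

Multiply by the indicator of $\{f:\Xi f=v\}$ and apply the Euler characteristic. This is a linear functional on the span of indicators of closed convex sets, equal to one on each nonempty such set (Barvinok, 2002, Section I.7). Since $\Xi\gamma$ has the law of $\Xi$, for an independent uniform $\gamma$ we obtain
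$$\mathbb P(v\notin\Xi\mathcal C)=\mathbb P\big(v\notin\Xi\operatorname{Fix}(\gamma)\big).$$
We apply this to the $2q$ vectors $\pm e_k$. It remains to show that $\Xi\operatorname{Fix}(\gamma)\ne\mathbb R^q$ has probability $o(1/q)$.

*Step 3: the rank.* Call a cycle of $\gamma$ *positive* if its signs multiply to $+1$. Given $\gamma$, the space $\Xi\operatorname{Fix}(\gamma)$ is spanned by independent random vectors, one for each positive cycle. A cycle of length $l$ gives a sum of $l$ independent steps.

In each walk, the expected number of positive cycles of length $l\le m_i$ is $1/(2l)$, and the total number of cycles has second moment $O(\log^2T)$. Use the lower-tail bound for sums of independent nonnegative variables. Except with probability $e^{-c_0T}$, there are at least $(1+\varepsilon/4)q$ positive cycles with $T^{\varepsilon/2}\le l\le m_i/2$, and at least $c_0T$ with $l>m_i/2$.

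Expose their vectors one at a time, starting with the first group. If the current span has codimension $k$, it has a normal vector with at least $k$ nonzero coordinates. The number $j$ of steps of the next cycle that fall on these coordinates is binomial, with mean at least $c_0lk/q$. Given $j\ge1$, the Erdős–Littlewood–Offord inequality bounds the probability of a zero inner product by $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le\min(\frac12,j^{-1/2})$.

While $k\ge T^{1-\varepsilon/4}$, each vector of the first group therefore raises the rank with probability $1-o(1)$. While $k\ge1$, each vector of the second group raises it with probability at least $c_0/\log T$. By Chernoff's bound, the first group brings the codimension below $T^{1-\varepsilon/4}$ and the second brings it to zero, except with probability $e^{-c_0T/\log T}$. □

### A.5 Proof of Theorem 4

We may assume that $p\ge T$. Let $\mathcal N_k$ consist of node $k$ and its children. A greedy choice gives a set $S\not\ni1$, with $|S|\ge c_0p$, for which the sets $\mathcal N_k$, $k\in S$, are disjoint. Let $\mathcal G$ be generated by the history before time 0 and by the nodes outside $S$ up to time $T$.

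The likelihood is proportional to $\prod_j\exp(\int\log\lambda_j\,dN_j-\int\lambda_j\,dt)$. Each factor involves at most one node of $S$, so these nodes are independent given $\mathcal G$.

With high probability there are at least $c_0T$ isolated spikes. Around each, take the window $w_i=[t_i-\frac12,t_i+\frac12]$. By (4), for every $\nu\in\mathcal V$ we have $|K\nu|\ge\frac14$ on a subset of $w_i$ of measure at least $c_0$.

Fix $k\in S$, and condition further on $N_k$ outside the windows. The restrictions of $N_k$ to the windows are then independent, because the memory is one. Let $m_i$ be the number of conditioned events of $\mathcal N_k$ in $w_i+[0,1]$. Relative to a unit Poisson process, a configuration of $j$ points in $w_i$ has unnormalized density between $C^{-(1+m_i+j)}$ and $C^{1+m_i+j}$.

The event $\sum_im_i\le CT$ has high probability, uniformly in $k$, and does not involve $\nu$. On this event, at least half of the windows have $m_i\le C$. In each such window, $\int_{w_i}K\nu\,dN_k$ is zero with probability at least $c_0$, and has modulus at least $\frac14$ with probability at least $c_0$.

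By the Kolmogorov–Rogozin inequality, $\int x_k\,d\nu=\int K\nu\,dN_k$ then falls in any interval of length $L\ge1$ with conditional probability at most $CL/\sqrt T$. Consequently, with high probability,
$$\inf_{\nu\in\mathcal V}\sum_{k\in S}\mathbb E\Big[\Big|\int x_k\,d\nu\Big|\ \Big|\ \mathcal G\Big]\ge c_0|S|\sqrt T.$$
By (2), the largest deviation of $\sum_{k\in S}|\int x_k\,d\nu|$ from its conditional mean has expectation at most
$$4\,\mathbb E\int_0^T\Big|\sum_{k\in S}\epsilon_kx_k\Big|\,(b\,dt+dN_1)\le CT\sqrt{|S|}.$$
Markov's inequality gives $\min_{\mathcal V}\|\int x\,d\nu\|_\infty\ge c_0\sqrt T$ with the stated probability. Proposition 1(ii) completes the proof. □

### A.6 Ancillary Results

**Lemma 4.** Let $q\le CT$, and let $\bar y$ be the average of $y$ over cells of length at most $\ell\le1$. Then
$$\mathbb E\sup_{|\theta|\le1}\int_0^T|\theta\cdot y|\,dt\le CT,\qquad\mathbb E\sup_{|\theta|\le1}\int_0^T|\theta\cdot(y-\bar y)|\,dt\le C\sqrt\ell\,T.$$
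The same bounds hold for $\tilde y$.

*Proof.* Let $Y$ be $y$ or $y-\bar y$. Its coordinates are centered and independent. Their variance is at most $v=1$ or $v=2\ell$, respectively, because $\|\kappa(\cdot+u)-\kappa\|_2^2\le2|u|$. For fixed $t\in[0,3)$, the vectors $Y(t+3m)$ are independent. By (2),
$$\mathbb E\sup_{|\theta|\le1}\sum_m|\theta\cdot Y(t+3m)|\le C\sqrt v\,(T+\sqrt{Tq}).$$
Integrate over $t$. The proof for $\tilde y$ is identical. □

**Lemma 5.** Let $M$ be defined as in Section A.3, from $\xi$ or from $\xi_I$ with $I$ fixed.

(a) $(\mathbb EM(\zeta)^2)^{1/2}\le C\min(\sqrt r,1/\zeta)$.

(b) If $r\le1$, then $\mathbb EM(\zeta)\le(\sigma^2+Cr)/(2\zeta)$.

(c) For $\xi$, we have $\liminf_{\zeta\to\infty}\zeta\,\mathbb EM(\zeta)\ge\sigma^2/2$.

*Proof.* Recall that $\sup_{v\ge0}\{\varsigma W(v)-\zeta v\}$ is exponential with mean $\varsigma^2/(2\zeta)$.

We have $\xi(t)=\int\{W(t)-W(t-v)\}\,\pi(dv)$. The same formula holds for $\xi_I$, with $W$ frozen outside $I$. Assign half of the drift to each of the two terms. Each resulting maximum is stochastically at most $\max_{0\le v\le r}\{W(v)-\zeta v/2\}$, and Minkowski's inequality gives (a).

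The kernel is Lipschitz apart from jumps of sizes 1 and $\kappa(1)$. Hence the increments of $\xi$ over a lag $v\le1$ have variance $\sigma^2v+O(v^2)$, and those of $\xi_I$ have no larger variance. The Sudakov–Fernique inequality, applied with the comparison process $\sqrt{\sigma^2+Cr}\,W(v)-\zeta v$, gives (b).

The same variance formula shows that $\zeta\{\xi(t\mp v/\zeta^2)-\xi(t)\}$ converges to $\sigma W(v)$ in finite-dimensional distributions. Fatou's lemma gives (c). □
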